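\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,left=3.2cm,right=3.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,paralist,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
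\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[Relevant deviations under an unknown error law]{How small a deviation in a gradually varying mean can be detected? The price of an unknown, irregular error law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests for a relevant deviation of a gradually varying mean from a benchmark are usually built from local averages, whatever the law of the errors. We study how small a deviation can be detected if this law is unknown and possibly irregular. The mean lies in a known H\"older ball of order $\beta\ge1/2$, the benchmark is a weighted average of the mean, and the errors are stationary with geometrically decaying dependence. We construct a confidence band which is honest over all such error processes and whose width adapts to their law. Suppose that the errors have exponential tails and that $k$ consecutive errors, smoothed at scale $r$, carry Fisher information at least of order $r^{s-2}$, where $0<s\le2$. Then the minimax separation rate is $n^{-1/\gamma}$, up to logarithmic factors, with
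\[
\gamma=s+\frac1\beta+\Big(k-\frac1\beta\Big)_+\min\Big\{\frac{2-s}{k+2},\frac12\Big\}.
\]
In the case $k=1$, $s<1/2$, $\beta>1$, the upper bound also requires a bounded density and an $L^2$ form of the information condition. For a known law the exponent is $s+1/\beta$. Thus every $s<2$ gives a polynomial improvement of the classical rate, and ignorance of the law costs a power of $n$ exactly when $s<2$ and $\beta k>1$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

In many time series the mean drifts slowly. It is then rarely in doubt that some change has occurred, and the question of interest is whether the mean has left a given corridor. In the model
\begin{equation}\label{model}
X_i=\mu(i/n)+\eps_i,\qquad i=1,\dots,n,
\end{equation}
with stationary errors, \cite{BDH} express this question through the hypotheses
\begin{equation}\label{hyp}
H_0:\ d_\infty(\mu):=\sup_{t\in[x_0,x_1]}|\mu(t)-g(\mu)|\le\Delta
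\quad\text{vs.}\quad H_1:\ d_\infty(\mu)>\Delta ,
\end{equation}
where the benchmark $g(\mu)$ is, for instance, the initial value of $\mu$ or its average over a reference period. Their test uses a bias corrected local linear estimator. It assumes that $\mu''$ is Lipschitz continuous, and its critical value exceeds $\Delta$ by more than $n^{-3/7}$. \cite{DW} test a related hypothesis on the time spent outside the corridor, \cite{BD} give a multiscale test for \eqref{hyp}, and \cite{Hei} allows for a time-varying long-run variance.

All these procedures average the observations locally, so that the error law enters only through its long-run variance. For Gaussian errors this is natural. However, the model admits errors with atoms, with discontinuous densities, or with singularities that appear only in the joint law of several consecutive errors. Such features move with the mean, and they can be located far more precisely than an average. Moreover, $d_\infty(\mu)$ does not change if a constant is added to $\mu$. One therefore does not need to know where a feature lies relative to the centre of the distribution, and it is enough to follow it over time. The difficulty is that the feature must be learned from the same data.

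In this paper we determine how much can be gained in this way. We assume that $\mu$ lies in a known H\"older ball of order $\beta\ge1/2$ and that the dependence of the errors decays geometrically. Our first result is a confidence band for $\mu-g(\mu)$ which is honest over all such error processes, and whose width is governed by the part of their Fisher information that is visible in a sample of size $n$.

Our second result identifies the minimax rate. Let $I_k(r)$ be the Fisher information for a common shift of $k$ consecutive errors after Gaussian smoothing at scale $r$. Over errors with exponential tails and $I_k(r)\gtrsim r^{s-2}$, $0<s\le2$, the smallest detectable excess $d_\infty-\Delta$ is $n^{-1/\gamma}$ up to logarithmic factors, where
\begin{equation}\label{gamma}
\gamma=s+\frac1\beta+\Big(k-\frac1\beta\Big)_+\min\Big\{\frac{2-s}{k+2},\frac12\Big\}.
\end{equation}
If $k=1$, $s<1/2$ and $\beta>1$, we prove this for a subclass with bounded densities, which is specified in Definition~\ref{def:class}. The first two terms of \eqref{gamma} form the exponent for a known law, and the third is the price of not knowing it. For $\beta=3$, the smoothness assumed by \cite{BDH}, we obtain the following rates.

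\begin{center}
\begin{tabular}{lcc}
\toprule
error class & law known & law unknown\\
\midrule
$s=2$ & $n^{-3/7}$ & $n^{-3/7}$\\
$k=2$, $s=1$ & $n^{-3/4}$ & $n^{-4/7}$\\
$k=1$, $s=1$ & $n^{-3/4}$ & $n^{-9/14}$\\
$k=1$, $s=1/3$ (subclass) & $n^{-3/2}$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\end{center}

The question whether an unknown error law is costly goes back to \cite{Stein}. If the Fisher information is finite, it concerns constants, and the answer is often that there is no cost \citep{Stone,Bickel,Kreiss}. For a known density with isolated singularities, faster rates are classical \citep{IH}. Adaptation to unknown behaviour at the end of the support was achieved by \cite{JMR} in regression and by \cite{KXZ} in the location model. The $\rho$-estimators of \cite{BBS} cover regression with independent irregular errors whose density is selected from the data. Their Hellinger risk bounds add the complexities of the mean and of the density, which already suggests that the law comes for free if it is no more complex than the mean. The work closest in spirit to ours concerns a single location parameter and independent data. \cite{GLPV} describe the attainable accuracy by the smoothed Fisher information, and we take this idea from them. \cite{GLP} attain it for unknown symmetric laws if the smoothing scale is not too small. \cite{CV} show that the accuracy available for a known law cannot be attained adaptively over all symmetric unimodal laws. We are not aware of an earlier determination of the price in \eqref{gamma}, even for independent errors.

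Section~\ref{sec2} contains the assumptions. The band and the test are constructed in Section~\ref{sec3}, and the minimax rates are given in Section~\ref{sec4}. Section~\ref{sec5} provides an optimality statement for individual distributions if the errors are independent and $\beta\le1$. All proofs are in the appendix. Throughout, $\ell=\lceil\log n\rceil$, $\osc f=\sup f-\inf f$, $\ave$ denotes an arithmetic mean, and limits are taken as $n\to\infty$.

\section{The testing problem and a scale-dependent Fisher information}\label{sec2}

We consider model \eqref{model} and the hypotheses \eqref{hyp} under the following conditions.

\begin{assumption}\label{ass:mu}
For known constants $\beta\ge1/2$ and $L>0$, the mean belongs to the set $\Hc=\Hc(\beta,L)$ of functions on $[0,1]$ with $m=\lceil\beta\rceil-1$ derivatives such that $|\mu^{(j)}|\le L$ for $1\le j\le m$ and $|\mu^{(m)}(t)-\mu^{(m)}(t')|\le L|t-t'|^{\beta-m}$. The benchmark is $g(\mu)=\int\mu\,d\pi$ for a probability measure $\pi$ on $[0,1]$, and $0<\Delta<\sup_{\mu\in\Hc}d_\infty(\mu)$.
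\end{assumption}

The level of $\mu$ is unrestricted. The initial value and the averages used by \cite{BDH} are benchmarks of this form. The upper bound on $\Delta$ says that the alternative is not empty.

\begin{assumption}\label{ass:err}
The errors are centered and of the form $\eps_i=G(\dots,\eta_{i-1},\eta_i)$ with i.i.d.\ random elements $\eta_i$. For constants $B\ge1$ and $\chi\in(0,1)$, the variables $\eps_i^{(m)}=\E[\eps_i\mid\eta_{i-m+1},\dots,\eta_i]$, with $\eps_i^{(0)}=0$, satisfy
\[
\E|\eps_0-\eps_0^{(m)}|\le B\chi^m,\qquad m\ge0 .
\]
We write $\Pc$ for the set of laws of such processes.
\end{assumption}

This condition follows from geometric decay of the physical dependence measure of \cite{Wu}, and hence from the assumptions of \cite{BDH}. Both assumptions are in force for the rest of the paper.

Let $\one=(1,\dots,1)\in\R^k$ and $D=\partial_1+\dots+\partial_k$. Let $Z$ be a standard normal vector independent of everything else, and let $\varphi_r$ be the density of $rZ$. For $P\in\Pc$, denote by $p_{k,r}$ the density of $(\eps_1,\dots,\eps_k)+rZ$ and define, for Borel sets $S\subset\R^k$,
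\[
I_k(r,S)=\int_S\frac{(Dp_{k,r})^2}{p_{k,r}},\qquad I_k(r)=I_k(r,\R^k).
\]
The function $I_k(r)$ is non-increasing and at most $k/r^2$. Its growth as $r\downarrow0$ measures the irregularity of the errors.

\begin{definition}\label{def:class}
For $k\ge1$ and $0<s\le2$, let $\Pc_k(s)$ be the set of $P\in\Pc$ with
\[
\E\exp(|\eps_0|/B)\le2\qquad\text{and}\qquad I_k(r)\ge r^{s-2}/B\quad\text{for }0<r\le1 .
\]
Let $\Pc_1^*(s)$ be the set of $P\in\Pc_1(s)$ for which $\eps_0$ has a density bounded by $B$ and $\int(p_{1,r}')^2\ge r^{s-2}/B$ for $0<r\le1$.
\end{definition}

\begin{remark}\label{rem:examples}
For $s=2$, the information condition holds for every law with finite variance if $B$ is large, by the Cram\'er--Rao inequality. A marginal density with a jump satisfies it with $k=1$ and $s=1$, and a gamma density with shape parameter $s<2$ satisfies it with this value of $s$. A causal AR($p$) process with uniform or exponential innovations satisfies it with $k=p+1$ and $s=1$, because the joint density jumps across a hyperplane which is not parallel to $\one$. The classes also contain laws which are rough on large sets, and these turn out to be the hardest ones.
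\end{remark}

The risk of a test $\phi$ at separation $\rho$ is
\[
\Rc_n(\phi,P,\rho)=\sup_{\mu\in\Hc:\,d_\infty(\mu)\le\Delta}\E_{\mu,P}\,\phi
+\sup_{\mu\in\Hc:\,d_\infty(\mu)\ge\Delta+\rho}\E_{\mu,P}(1-\phi).
\]

\section{A confidence band and a test that adapt to the error law}\label{sec3}

The procedure improves a pilot estimate $\nu$ of $\mu$ in stages. Each stage learns a function of $k$ consecutive residuals which reacts strongly to a shift, and then checks on fresh data that this function determines the mean up to a constant. Estimated scores and sample splitting are standard tools \citep{Stone,Bickel}. The check is what makes the band honest, since it is valid for every function and every error law.

Fix an integer $k_0$, the largest number of consecutive errors to be examined. Add independent $\mathcal N(0,e^{-2\ell^2})$ variables to the observations. Divide the sample into $N=\lfloor n/(2\ell^5)\rfloor$ \emph{rounds} of $2\ell^5$ consecutive observations, and assign the time $t_i=2\ell^5(i-1)/n$ to round $i$. Divide each round into $\ell^2$ \emph{pieces} of length $2\ell^3$. Stage $j=1,2,\dots$ uses the pieces $3j-2$, $3j-1$ and $3j$ of every round and the parameters
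\begin{equation}\label{param}
\delta=\delta_j=L2^{-j},\qquad h=\delta^{1/\beta},\qquad K=\lceil\ell^2/h\rceil,\qquad\lambda=\frac{\ell^9}{nh}.
\end{equation}
Only the $O(\ell)$ stages with $\lambda\le1$ are considered.

Split $[0,1]$ into $K$ \emph{windows} $W$ of equal length, and write $i\in W$ if $t_i\in W$. A \emph{path} is a function $\theta$ which takes a constant value $\theta_W\in(\delta/100)\Z\cap[-n,n]$ on each window and has jumps of size at most $\delta/100$. For given $k$, let $R_i^{(1)},R_i^{(2)},R_i^{(3)}\in\R^k$ consist of the first $k$ residuals $X_l-\nu(l/n)$ in the three pieces of round $i$. For given $r$, write $T\psi(x)=\E\psi(x+rZ)$ and $T\psi^2=T(\psi^2)$.

\begin{alg}\label{alg}
Start with $\nu=0$ and $\hat w=L$. In each stage, carry out the following \emph{trial} for every $k\le k_0$, every $r\in2^\Z\cap[\ell^4\delta,\ell^5]$ and each of the rules (I) and (II).
\begin{compactenum}[1.]
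\item \emph{Learning.} For each path with $\theta(0)=0$, put
\[
\hat p(x)=\ave_i\varphi_r\big(x-R_i^{(1)}+\theta(t_i)\one\big),\qquad\hat a=-rD\hat p,\qquad u=\frac{\ell^7}{nr^k},
\]
and define
\[
\text{(I)}\quad\psi_\theta=\frac{\hat a\,\id\{\hat a^2\ge\ell u(\hat p+u)\}}{\ell^2(\hat p+u)}
\qquad\text{or}\qquad
\text{(II)}\quad\psi_\theta=\frac{\hat a}{\|\hat a\|_\infty}.
\]
\item \emph{Selection.} Let $\psi$ be a function $\psi_\theta$ which maximizes
\begin{equation}\label{select}
\frac{r\,\big|\ave_i DT\psi_\theta(R_i^{(2)}-\theta(t_i)\one)\big|}{\big\{\lambda+\ave_iT\psi_\theta^2(R_i^{(2)}-\theta(t_i)\one)\big\}^{1/2}} .
\end{equation}
\item \emph{Verification.} For $y\in\R$, put
\[
U_W^\pm(y)=\ave_{i\in W}T\psi(R_i^{(3)}+y\one)\pm\ell\sqrt\lambda\,\Big\{\lambda+\ave_{i\in W}T\psi^2(R_i^{(3)}+y\one)\Big\}^{1/2}.
\]
A path $\theta$ is \emph{verified} if, for $\psi$ or for $-\psi$,
\begin{equation}\label{verify}
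\max_W\max_{\delta/4\le y\le\delta}U_W^+(-\theta_W-y)<\min_W\min_{\delta/4\le y\le\delta}U_W^-(-\theta_W+y).
\end{equation}
\end{compactenum}
The stage \emph{succeeds} if some trial verifies a path $\theta$ and some $\nu'$ in a fixed countable dense subset of $\Hc$ satisfies $\osc(\nu'-\nu-\theta)<3\delta$. In this case, replace $\nu$ by the first such $\nu'$ and set $\hat w=5\delta$. If a stage fails, stop if $\beta>1$ and go on to the next stage if $\beta\le1$. Denote the final values of $\nu$ and $\hat w$ by $\hat\mu_n$ and $\hat w_n$.
\end{alg}

The algorithm depends only on $\beta$, $L$ and $k_0$. To describe its accuracy, call $\delta$ \emph{resolvable} for $P$ if there are $k\le k_0$, $r\in2^\Z\cap[\ell^4\delta,\ell^5]$ and a Borel set $S\subset[-n,n]^k$ such that
\begin{equation}\label{resolv}
nI_k(r,S)\ge\ell^{14}\max\big\{\delta^{-2-1/\beta},\ r^{-k-2}\vol(S)\big\}.
\end{equation}
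The first term requires enough information to detect a bump of height $\delta$. The second requires that this information can be learned from the sample. If $\beta\le1$, let $\delta_n(P)$ be the smallest resolvable $\delta_j$. If $\beta>1$, let it be the smallest $\delta_j$ such that $\delta_1,\dots,\delta_j$ are all resolvable.

\begin{theorem}\label{thm:band}
Under Assumptions \ref{ass:mu} and \ref{ass:err},
\[
\inf_{P\in\Pc}\ \inf_{\mu\in\Hc}\ \pr_{\mu,P}\big(\osc(\hat\mu_n-\mu)\le\hat w_n\le5\delta_n(P)\big)\longrightarrow1 .
\]
\end{theorem}

Since $|f(t)-g(f)|\le\osc f$, the intervals $\hat\mu_n(t)-g(\hat\mu_n)\pm\hat w_n$ form a simultaneous confidence band for $\mu-g(\mu)$. We reject the null hypothesis in \eqref{hyp} if
\begin{equation}\label{test}
d_\infty(\hat\mu_n)>\Delta+\hat w_n ,
\end{equation}
and denote this test by $\phi_n$.

\begin{corollary}\label{cor:test}
Under Assumptions \ref{ass:mu} and \ref{ass:err}, $\sup_{P\in\Pc}\Rc_n\big(\phi_n,P,11\delta_n(P)\big)\to0$.
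\end{corollary}

\begin{remark}\label{rem:rates}~
\begin{compactenum}[(i)]
\item Take $k=1$, $r\in(\ell^5/2,\ell^5]$ and $S=[-r,r]$. Uniformly over $\Pc$, the function $x\mapsto rp_{1,r}(rx)$ and its derivative converge to $\varphi_1$ and $\varphi_1'$, so that $r^2I_1(r,S)$ is bounded away from zero. Hence, for large $n$, every $\delta_j$ with $n\delta_j^{2+1/\beta}\ge\ell^{25}$ is resolvable. Up to a logarithmic factor, the band is never wider than the classical rate $n^{-\beta/(2\beta+1)}$.
\item Suppose that $I_1(r,[x-r,x+r])\ge cr^{s-2}$ for some point $x$ and all small $r$. This holds with $s=0$ at an atom, with $s=1$ at a jump of the density, and at the end point of a gamma density with shape $s<2$. With $r\asymp\ell^4\delta$, we obtain the width $n^{-\beta/(s\beta+1)}$ up to a logarithmic factor. Neither the type nor the position of the singularity has to be known.
\end{compactenum}
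\end{remark}

\section{Minimax rates and the price of an unknown error law}\label{sec4}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:mu} and \ref{ass:err} hold, let $k\le k_0$ and $0<s\le2$, and let $B$ be sufficiently large, depending on $k$, $s$ and $\chi$. Put $\Qc=\Pc_1^*(s)$ if $k=1$, $s<1/2$ and $\beta>1$, and $\Qc=\Pc_k(s)$ in all other cases. With $\gamma$ from \eqref{gamma} and $\gamma_1=s+1/\beta$, there is a constant $A$ such that the following statements hold.
\begin{compactenum}[(1)]
\item \emph{Unknown law.} The test \eqref{test} satisfies
\[
\sup_{P\in\Qc}\Rc_n(\phi_n,P,n^{-1/\gamma}\ell^A)\to0,
\quad\text{whereas}\quad
\inf_\phi\sup_{P\in\Qc}\Rc_n(\phi,P,n^{-1/\gamma}\ell^{-A})\to1 .
\]
Moreover, for every sequence of tests $\phi_n'$ there is a fixed $P\in\Qc$ such that $\limsup_n\Rc_n(\phi_n',P,n^{-1/\gamma}\ell^{-A})\ge1$.
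\item \emph{Known law.} We have
\[
\sup_{P\in\Pc_k(s)}\inf_\phi\Rc_n(\phi,P,n^{-1/\gamma_1}\ell^A)\to0,
\quad\text{whereas}\quad
\sup_{P\in\Qc}\inf_\phi\Rc_n(\phi,P,n^{-1/\gamma_1}\ell^{-A})\to1 .
\]
\end{compactenum}
\end{theorem}

The same test attains the rate in (1) for all $s$ and all $k\le k_0$, and by Corollary~\ref{cor:test} it keeps its level on all of $\Pc$. There are three regimes, with exponents
\begin{equation}\label{gammas}
\gamma_1=s+\frac1\beta,\qquad
\gamma_2=\Big(2+\frac1\beta\Big)\frac{s+k}{k+2},\qquad
\gamma_3=s+\frac{k+1/\beta}2 ,
\end{equation}
and $\gamma=\max\{\gamma_1,\min(\gamma_2,\gamma_3)\}$.

\begin{remark}\label{rem:regimes}~
\begin{compactenum}[(i)]
\item If $\beta k\le1$, then $\gamma=\gamma_1$. At resolution $\delta$ the law has about $\delta^{-k}$ parameters and the mean has $\delta^{-1/\beta}$, so the law causes no additional difficulty.
\item If $\beta k>1$ and $2s+k\ge2$, then $\gamma=\gamma_2$. The law can be learned down to the scale $n^{-1/(s+k)}$, and its finer structure does not improve the rate.
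\item If $\beta k>1$ and $2s+k<2$, which forces $k=1$, then $\gamma=\gamma_3$. Here the optimal test works at a scale at which the estimate $\hat a$ consists mostly of noise. Its small correlation with the true derivative is nevertheless more useful than a consistent estimate at a coarser scale. This is the purpose of rule (II).
\end{compactenum}
\end{remark}

\begin{remark}\label{rem:limits}
In case (iii) we do not know the exponent for the full class $\Pc_1(s)$. The proof shows that it lies between $\gamma_3$ and $\gamma_2$. This is enough for two conclusions that hold for all classes $\Pc_k(s)$ with large $B$. The classical rate is improved by a power of $n$ whenever $s<2$, and ignorance of the law costs a power of $n$ if and only if $s<2$ and $\beta k>1$.

We have not optimized the logarithmic factors. Algorithm~\ref{alg} searches over exponentially many paths and serves to show what is attainable. We make no claim about its performance in samples of moderate size.
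\end{remark}

\section{Optimality for individual error distributions}\label{sec5}

For $\beta\le1$, a stage can succeed even if all earlier ones have failed. Therefore the information does not have to follow a power law, and we obtain a statement about each single distribution.

\begin{theorem}\label{thm:each}
Let Assumption \ref{ass:mu} hold with $1/2\le\beta\le1$. Let $P_n\in\Pc$ be any sequence of laws of i.i.d.\ errors with $\E\exp(|\eps_0|/B)\le2$, let $n^{-\beta}\le r_n\le1$, and put $M_n=nr_n^{2+1/\beta}I_1(r_n)$, where $I_1$ is computed under $P_n$.
\begin{compactenum}[(1)]
\item If $M_n\ge\ell^{31}$, then $\Rc_n(\phi_n,P_n,r_n)\to0$.
\item If $M_n\to0$ and the observations are perturbed by independent $\mathcal N(0,r_n^2)$ variables, then every test has risk at least $1-o(1)$ at separation $r_n$, even if it uses $P_n$.
\end{compactenum}
\end{theorem}

In this setting, a competitor who knows the distribution can therefore save more than a logarithmic factor in the sample size only by using the data at a finer precision than the deviation to be detected.

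\appendix
\section{Proofs}

\subsection{Preliminaries}

The letters $c$ and $C$ denote positive constants which do not depend on $n$, $\mu$, $P$, the stage or the trial, and $n$ is assumed to be large. A quantity is \emph{negligible} if it is $O(n^{-b})$ for every $b$, with the same uniformity.

Let $m=\ell^3$ and let $e^{-\ell^2}\zeta_i$ be the added normal variables. Conditioning on $(\eta_i)$ shows that the laws of $(\eps_i+e^{-\ell^2}\zeta_i)_{i\le n}$ and $(\eps_i^{(m)}+e^{-\ell^2}\zeta_i)_{i\le n}$ have total variation distance at most $nB\chi^me^{\ell^2}$, which is negligible. In the analysis of Algorithm~\ref{alg} we may thus use the latter errors. The vectors of the first $k_0$ errors in different pieces are then i.i.d. We write $e\in\R^k$ for the first $k$ coordinates of such a vector. It can be coupled with $(\eps_1,\dots,\eps_k)$ at a negligible expected distance.

Fix a stage, condition on the vectors used in earlier stages, and put $z=\mu-\nu$. If $\beta>1$, suppose that $\osc z\le10\delta$. This will be justified by induction in the proof of Theorem~\ref{thm:band}. Then
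\begin{equation}\label{modulus}
|z(t)-z(t')|\le C\delta\,(|t-t'|/h)^{1/2}\qquad\text{for }|t-t'|\le h .
\end{equation}
For $1/2\le\beta\le1$ this follows from $z\in\Hc(\beta,2L)$. For $\beta>1$, the Taylor polynomial of $z-z(t)$ at $t$ is bounded by $C\delta$ on an interval of length $h\wedge1$ containing $t$. Markov's inequality for polynomials gives $|z'(t)|\le C\delta/h$, and \eqref{modulus} follows.

We note three consequences. First,
\[
R_i^{(l)}=e_i^{(l)}+z(t_i)\one+\tau_i^{(l)},\qquad|\tau_i^{(l)}|\le\delta\sqrt\lambda,\qquad l=1,2,3,
\]
with independent copies $e_i^{(l)}$ of $e$ and non-random vectors $\tau_i^{(l)}$. Second, $z$ varies by at most $C\delta/\ell$ over two adjacent windows. Third, rounding $z-z(0)$ at the left end points of the windows gives a path $\theta^*$ with
\begin{equation}\label{thetastar}
\theta^*(0)=0,\qquad\|z-\theta^*-z(0)\|_\infty\le\delta/100 .
\end{equation}
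We also have $1/n\le\lambda\le1$, $r\ge n^{-\beta}$ and $N\asymp K\ell^2/\lambda$, and the number of rounds in a window is of order $\ell^2/\lambda$. Distinguishing between $|x|\le\ell r$ and $|x|>\ell r$ gives $r|D\varphi_r(x)|\le C\ell(\varphi_r(x)+u)$. Hence
\begin{equation}\label{abound}
|\hat a|\le C\ell(\hat p+u),
\end{equation}
and all functions $\psi_\theta$ are bounded by one.

We use Bernstein's inequality in the following form.

\begin{lemma}\label{lem:bern}
Let $(F_i,G_i)$, $i\le M$, be independent pairs with $F_i^2\le G_i\le1$, let $x>0$ and put $v=x/M+\ave_i\E G_i$. With probability at least $1-4e^{-x}$,
\[
\big|\ave_i(F_i-\E F_i)\big|\le C\sqrt{vx/M}\qquad\text{and}\qquad cv\le x/M+\ave_iG_i\le Cv .
\]
\end{lemma}

\begin{proof}
Put $\bar G=\ave_i\E G_i$. Since $\E F_i^2$ and $\E G_i^2$ are at most $\E G_i$, with the stated probability both centered averages are bounded by $\sqrt{2\bar Gx/M}+2x/M$. This is at most $\bar G/2+3x/M$.
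\end{proof}

For a measurable function $\psi:\R^k\to[-1,1]$ and $v\in\R^k$, define
\[
\Lambda(v)=\E\,T\psi(e+v),\qquad V(v)=\lambda+\E\,T\psi^2(e+v),
\]
where the expectation is taken over $e$ only. For $y\in\R$ we write $\Lambda(y)$ and $V(y)$ for the values at $y\one$.

\begin{lemma}\label{lem:smooth}~
\begin{compactenum}[(i)]
\item If $|v-v'|_\infty\le3r/\ell$, then $V(v)\le CV(v')$.
\item If $|\tau|\le\delta\sqrt\lambda$, then $|\Lambda(v+\tau)-\Lambda(v)|+r|D\Lambda(v+\tau)-D\Lambda(v)|\le C\sqrt{\lambda V(v)}$.
\item If $r|\Lambda'(y)|\ge1/n$, then there is a point $y_0$ with $|y_0-y|\le r/\ell$ such that $|\Lambda'|\ge|\Lambda'(y)|/2$ on $[y_0-2\delta,y_0+2\delta]$.
\end{compactenum}
\end{lemma}

\begin{proof}
For $|x|\le\ell r$ we have $\varphi_r(x)\le C\varphi_r(x+v-v')$, and $\pr(|Z|>\ell)\le\lambda$. This proves (i).

A derivative of $T\psi$ of order $j$ along unit vectors equals $r^{-j}\E[\psi(\cdot+rZ)H(Z)]$ for a Hermite polynomial $H$ with $\E H(Z)^2\le j!$. It is therefore bounded by $r^{-j}(j!\,T\psi^2)^{1/2}$, and the corresponding derivative of $\Lambda$ is bounded by $r^{-j}(j!\,V)^{1/2}$. The cases $j=1,2$ and part (i) give (ii).

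For (iii), let $\Pi$ be the Taylor polynomial of degree $\ell$ of $\Lambda'$ at $y$. By the derivative bounds, $|\Lambda'-\Pi|\le r^{-1}(C/\ell)^\ell\le|\Lambda'(y)|/4$ on $[y-r/\ell,y+r/\ell]$. Let $M\ge|\Lambda'(y)|$ be the maximum of $|\Pi|$ on this interval. Markov's inequality for polynomials gives $|\Pi'|\le\ell^3M/r$ there. Hence $|\Pi|\ge3M/4$ on a subinterval of length $r/(4\ell^3)\ge4\delta$.
\end{proof}

\begin{lemma}\label{lem:score}
Let $p=p_{k,r}$ and $J=r^2I_k(r,S)\ge\ell^2\lambda$. For the function
\[
\psi^*=-\frac{rDp}{\ell p}\,\id_S\,\id\{r|Dp|\le\ell p\}
\]
we have $r\Lambda'(0)=(1+o(1))J/\ell$ and $V(0)\le CJ/\ell^2$.
\end{lemma}

\begin{proof}
Put $Y=(\eps_1,\dots,\eps_k)+rZ$. Then
\begin{equation}\label{tweedie}
-\frac{rDp}{p}(Y)=\E[Z_1+\dots+Z_k\mid Y].
\end{equation}
By Jensen's inequality this variable is sub-Gaussian, so the set $\{r|Dp|>\ell p\}$ contributes negligibly to $J$. Replacing $e$ by $(\eps_1,\dots,\eps_k)$ changes $r\Lambda'(0)$ and $V(0)$ negligibly, because $rDT\psi^*$ and $T\psi^{*2}$ have Lipschitz constants at most $C/r$. After this replacement, $r\Lambda'(0)=-\int\psi^*rDp$ and $V(0)=\lambda+\int\psi^{*2}p$. These equal $J/\ell$ and $\lambda+J/\ell^2$ up to negligible terms.
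\end{proof}

\subsection{Proofs for Section \ref{sec3}}

We treat the three steps of a trial in reverse order.

\begin{proposition}\label{prop:verify}
Let $\psi:\R^k\to[-1,1]$ be independent of the vectors $R_i^{(3)}$. Outside an event of negligible probability, the following statements hold.
\begin{compactenum}[(a)]
\item Every verified path satisfies $\osc(z-\theta)\le2\delta$.
\item If $\delta|\Lambda'(y)|\ge\ell^{3/2}\sqrt{\lambda V(y)}$ for some $y$ with $|y-z(0)|\le n/2$, then some path is verified.
\end{compactenum}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:bern} with $x=\ell^2$ to $T\psi$ and $T\psi^2$, for every window and every $y$ in a grid of mesh $r/n^2$ in $[-2n,2n]$. There are polynomially many cases, and between grid points all averages change by $O(n^{-2})=o(\lambda)$. Lemma~\ref{lem:smooth}(i) and (ii) allow us to remove the vectors $\tau_i^{(3)}$. Outside a negligible event we obtain, for all $W$, all $|y|\le2n$ and all $i'\in W$,
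\begin{equation}\label{sandwich}
\begin{gathered}
U_W^-(y)\le\ave_{i\in W}\Lambda(z(t_i)+y)\le U_W^+(y),\\
U_W^+(y)-U_W^-(y)\le C\ell\sqrt{\lambda V(z(t_{i'})+y)} .
\end{gathered}
\end{equation}
The same holds for $-\psi$.

(a) Let $\theta$ satisfy \eqref{verify}, say for $\psi$, and suppose that $\osc(z-\theta)>2\delta$. Put $x_i=z(t_i)-\theta(t_i)$. The function $z-\theta$ varies by at most $\delta/50$ over two adjacent windows. Hence there are windows $W$ and $W'$ such that its value at the left end point of $W'$ exceeds its value at the left end point of $W$ by an amount in $[\delta,1.02\,\delta]$. If $\bar x$ is the midpoint of these two values, then
\[
\bar x-x_i\in[\delta/4,\delta]\quad(i\in W),\qquad x_{i'}-\bar x\in[\delta/4,\delta]\quad(i'\in W').
\]
Now consider the double average
\[
\ave_{i\in W}\ \ave_{i'\in W'}\ \Lambda(x_i+x_{i'}-\bar x).
\]
Averaging first over $i$ and using \eqref{sandwich} shows that it is at least the right-hand side of \eqref{verify}. Averaging first over $i'$ shows that it is at most the left-hand side. This is a contradiction.

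(b) We have $r|\Lambda'(y)|\ge\lambda\ge1/n$, so we can take $y_0$ from Lemma~\ref{lem:smooth}(iii). After a change of the sign of $\psi$ if necessary, $\Lambda'\ge|\Lambda'(y)|/2$ on $[y_0-2\delta,y_0+2\delta]$. Adding a constant to $\theta^*$ gives a path $\theta$ with $\|z-\theta-y_0\|_\infty\le\delta/50$. For this path and $y'\in[\delta/4,\delta]$,
\[
\pm\{\Lambda(x_i\pm y')-\Lambda(y_0)\}\ge\delta|\Lambda'(y)|/10 .
\]
By \eqref{sandwich} and Lemma~\ref{lem:smooth}(i), the corresponding differences $U_W^+-U_W^-$ are at most $C\ell\sqrt{\lambda V(y)}=o(\delta|\Lambda'(y)|)$. Thus $\Lambda(y_0)$ lies strictly between the two sides of \eqref{verify}.
\end{proof}

For a function $\psi$ and a path $\theta$, with $x_i=z(t_i)-\theta(t_i)$, define
\[
q(\psi,\theta)=\sqrt\lambda+\frac{r\,|\ave_i\Lambda'(x_i)|}{\{\ave_iV(x_i)\}^{1/2}} .
\]
By Lemma~\ref{lem:smooth}(i) and (ii), this quantity changes by at most a constant factor if the points $x_i\one$ are replaced by $x_i\one+\tau_i^{(l)}$. For $l=1$ this means that
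\begin{equation}\label{qint}
q(\psi,\theta)\asymp\sqrt\lambda+\frac{|\int\psi\bar a|}{(\lambda+\int\psi^2\bar p)^{1/2}},\qquad\text{where }\bar p=\E\hat p,\quad\bar a=\E\hat a .
\end{equation}

\begin{proposition}\label{prop:select}
Outside an event of negligible probability, a trial verifies some path whenever
\begin{equation}\label{qcond}
q(\psi_{\theta^*},\theta^*)\ge\ell^2(r/\delta)\sqrt\lambda .
\end{equation}
\end{proposition}

\begin{proof}
Condition on the vectors $R_i^{(1)}$. There are at most $3^K$ paths with $\theta(0)=0$. For each of them, apply Lemma~\ref{lem:bern} with $x=K\ell^2$ to $k^{-1/2}rDT\psi_\theta$ and $T\psi_\theta^2$. Outside a negligible event, the sum of $\sqrt\lambda$ and \eqref{select} is within a constant factor of $q(\psi_\theta,\theta)$ for all these paths. The selected pair therefore satisfies $q(\psi,\theta)\ge c\ell^2(r/\delta)\sqrt\lambda$. Since $\ave_i\sqrt{V(x_i)}\le\{\ave_iV(x_i)\}^{1/2}$, there is an index $i$ with $\delta|\Lambda'(x_i)|\ge c\ell^2\sqrt{\lambda V(x_i)}$. Finally, $|x_i-z(0)|\le2L+K\delta\le n/2$, so Proposition~\ref{prop:verify}(b) applies.
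\end{proof}

Note that the selected path need not be close to $\theta^*$. It only has to produce a useful function $\psi$.

\begin{proposition}\label{prop:learn}
If $k$, $r$ and $S$ satisfy \eqref{resolv}, then rule \textup{(I)} satisfies \eqref{qcond} with probability at least $1-C/n$.
\end{proposition}

\begin{proof}
Let $\theta=\theta^*$ and $J=r^2I_k(r,S)$. Condition \eqref{resolv} states that
\begin{equation}\label{Jlarge}
J\ge\ell^5(r/\delta)^2\lambda\qquad\text{and}\qquad J\ge\ell^7u\vol(S).
\end{equation}
Let $\mathcal C=z(0)\one+[-n^4,n^4]^k$. With probability at least $1-C/n$, all $|e_i^{(1)}|$ are at most $n^3$. Then $\hat p$ and $\hat a$ are negligible outside $\mathcal C$, and $\psi_\theta$ vanishes there. We have $(r^{k+1}D\varphi_r)^2\le Cr^k\varphi_r$ and $u\asymp\ell^2/(Nr^k)$. Lemma~\ref{lem:bern} with $x=\ell^2$, applied on a grid of mesh $r/n^2$, shows that outside a negligible event
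\begin{equation}\label{kde}
\hat p+u\asymp\bar p+u\qquad\text{and}\qquad|\hat a-\bar a|\le C\sqrt{u(\hat p+u)}\qquad\text{on }\mathcal C .
\end{equation}
Put $\hat S=\{\hat a^2\ge\ell u(\hat p+u)\}$ and $\hat J=\int_{\hat S}\hat a^2/(\hat p+u)$. On $\hat S$ we have $|\hat a-\bar a|\le|\hat a|/2$, and therefore
\begin{equation}\label{Jhat}
\int\psi_\theta\bar a\ge\frac{\hat J}{2\ell^2},\qquad\int\psi_\theta^2\bar p\le\frac{C\hat J}{\ell^4}.
\end{equation}

It remains to bound $\hat J$ from below. Apply Lemma~\ref{lem:smooth}(iii) at $y=0$ to the function $\psi^*$ of Lemma~\ref{lem:score}, and put $\tilde\psi=\psi^*(\cdot+(y_0-z(0))\one)$. This function vanishes outside a translate $S'\subset\mathcal C$ of $S$. From \eqref{thetastar} and Lemmas \ref{lem:smooth} and \ref{lem:score} we get
\[
\Big|\int\tilde\psi\bar a\Big|\ge\frac J{3\ell}-\frac{C\sqrt{\lambda J}}\ell\ge\frac J{4\ell},\qquad
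\int\tilde\psi^2(\bar p+u)\le\frac{CJ}{\ell^2}+u\vol(S)\le\frac{CJ}{\ell^2}.
\]
The Cauchy--Schwarz inequality and \eqref{kde} now yield
\[
cJ\le\int_{S'}\frac{\bar a^2}{\bar p+u}\le C\hat J+C\ell u\vol(S).
\]
By \eqref{Jlarge}, $\hat J\ge cJ\ge\ell^4\lambda$. Hence \eqref{qint} and \eqref{Jhat} give $q(\psi_\theta,\theta)\ge c\sqrt J$, which implies \eqref{qcond}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:band}]
Initially, $\osc(\mu-\nu)\le L=\hat w$. Suppose that $\osc(\mu-\nu)\le\hat w$ at the beginning of a stage. If $\beta>1$, the stage is either the first one or follows a successful one, so that $\osc z\le10\delta$, as required for \eqref{modulus}. By Proposition~\ref{prop:verify}(a), outside a negligible event every verified path satisfies $\osc(\mu-\nu-\theta)\le2\delta$. If there is such a path, then a suitable $\nu'$ exists because $\mu\in\Hc$, and every such $\nu'$ satisfies $\osc(\mu-\nu')\le5\delta$. As there are $O(\ell^2)$ trials in total, induction shows that $\osc(\hat\mu_n-\mu)\le\hat w_n$ outside a negligible event.

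If $\delta_j$ is resolvable, then $\lambda\le1$, because $I_k(r)\le k/r^2$. If stage $j$ is reached, it succeeds with conditional probability at least $1-C/n$, by Propositions \ref{prop:select} and \ref{prop:learn}. A union bound over the stages gives $\hat w_n\le5\delta_n(P)$ with probability at least $1-C\ell/n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
On the event in Theorem~\ref{thm:band} we have $|d_\infty(\hat\mu_n)-d_\infty(\mu)|\le\hat w_n\le5\delta_n(P)$. On this event the test accepts if $d_\infty(\mu)\le\Delta$ and rejects if $d_\infty(\mu)>\Delta+10\delta_n(P)$.
\end{proof}

\subsection{Proofs for Section \ref{sec4}}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
As in the two preceding proofs, it suffices to show that each stage with $n\delta^\gamma\ge\ell^{A'}$ succeeds with probability at least $1-C\ell^{-2}$, for a large constant $A'$. In part (2), $\gamma$ is replaced by $\gamma_1$. By Remark~\ref{rem:rates}(i) we may assume that $\delta\le n^{-1/5}$.

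\emph{Rule \textup{(I)}.} Let $P\in\Pc_k(s)$ and $S=[-\ell^2,\ell^2]^k$, and let $r$ be the smallest element of $2^\Z$ with
\[
r\ge\max\big\{\ell^4\delta,\ (\ell^{2k+15}/n)^{1/(s+k)}\big\}.
\]
Then $r\le1$. By \eqref{tweedie} and the tail condition, $r^2I_k(r,S^c)\le C\pr(Y\notin S)^{1/2}$ is negligible. Hence $I_k(r,S)\ge r^{s-2}/(2B)$, and the second requirement in \eqref{resolv} holds. The first holds as soon as $n\delta^{\gamma_1}\ge\ell^{A'}$ and $n\delta^{\gamma_2}\ge\ell^{A'}$, because
\begin{equation}\label{g2}
n\delta^{2+1/\beta}\,n^{(2-s)/(s+k)}=(n\delta^{\gamma_2})^{(k+2)/(s+k)} .
\end{equation}
Thus the exponent $\max(\gamma_1,\gamma_2)$ is attained on $\Pc_k(s)$. It equals $\gamma$ unless $k=1$, $s<1/2$ and $\beta>1$.

\emph{Rule \textup{(II)}.} In the remaining case, $P\in\Pc_1^*(s)$ and $\gamma=\gamma_3>\gamma_1$. Let $r\in2^\Z\cap[\ell^4\delta,2\ell^4\delta)$, $\theta=\theta^*$ and $J=\int\bar a^2$. Up to negligible errors, $\bar p$ and $\bar a$ are the convolutions of $p_{1,r}$ and $-rp_{1,r}'$ with a probability measure on $[z(0)-\delta,z(0)+\delta]$. In particular, $\bar p\le B+1$. The characteristic function of this measure has modulus at least $1/2$ on $[-1/\delta,1/\delta]$, and the other frequencies contribute negligibly to $\int(p_{1,r}')^2$. By Plancherel's identity,
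\begin{equation}\label{J2}
J\ge cr^s\ge\ell^{13}\big(\lambda+\sqrt{\lambda u}\big),
\end{equation}
where the second inequality follows from $n\delta^{\gamma_1}\ge n\delta^{\gamma_3}\ge\ell^{A'}$. It also shows that $\lambda u\le1$.

The variable $\int\hat a\bar a$ has mean $J$. Since $(r\varphi_r'*\bar a)^2\le\varphi_r*\bar a^2$, its variance is at most $N^{-1}\int\bar a^2\bar p\le CJ/N$. Further, $\E\int(\hat a-\bar a)^2\le C/(Nr)\le Cu/\ell^2$. By the inequalities of Chebyshev and Markov, and by \eqref{abound} and \eqref{kde}, with probability at least $1-C\ell^{-2}$,
\[
\int\hat a\bar a\ge J/2,\qquad\int\hat a^2\bar p\le C(J+u),\qquad\|\hat a\|_\infty\le C\ell(1+u).
\]
Here we use that the derivation of \eqref{kde} did not rely on \eqref{resolv}. Now \eqref{qint} and \eqref{J2} give
\[
q(\psi_\theta,\theta)^2\ge\frac{cJ^2}{J+u+\ell^2\lambda(1+u)^2}\ge c\ell^{13}\lambda .
\]
This implies \eqref{qcond}, and Proposition~\ref{prop:select} applies.

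\emph{Known law.} Let $P\in\Pc_k(s)$ and $r\in2^\Z\cap[\ell^4\delta,2\ell^4\delta)$. Take $\psi^*$ from Lemma~\ref{lem:score} with $S=\R^k$, and let $y$ be the first coordinate of $R_1^{(1)}$. Then $|y-z(0)|\le n/2$ with probability at least $1-C/n$. Add a trial which applies the verification step to $\psi^*(\cdot-y\one)$. If $n\delta^{\gamma_1}\ge\ell^{A'}$, Lemma~\ref{lem:score} gives
\[
\frac{\delta|\Lambda'(y)|}{\sqrt{\lambda V(y)}}\ge c\delta\sqrt{I_k(r)/\lambda}\ge\ell^2 ,
\]
and the stage succeeds by Proposition~\ref{prop:verify}.
\end{proof}

For the lower bounds we compare two mean functions under a prior on the error law. Priors with random signs are a classical device \citep{RB,IS}. Here the same prior is used under both hypotheses.

\begin{lemma}\label{lem:bump}
For all small $\delta>0$ there are $\mu_0,\mu_1\in\Hc$ with $d_\infty(\mu_0)=\Delta$ and $d_\infty(\mu_1)\ge\Delta+c\delta$ such that $\mu_1-\mu_0$ is bounded by $\delta$ and vanishes outside an interval of length $C\delta^{1/\beta}$.
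\end{lemma}

\begin{proof}
By Assumption~\ref{ass:mu} and scaling, there are $L'<L$, $\mu_0\in\Hc(\beta,L')$ and $t_0\in[x_0,x_1]$ with $\mu_0(t_0)-g(\mu_0)=d_\infty(\mu_0)=\Delta$. As $\Delta>0$, the measure $\pi$ is not concentrated at $t_0$. Let $\kappa:\R\to[0,1]$ be smooth with support in $[-1,1]$ and $\kappa(0)=1$. For large $C_1$, the function $\delta\kappa((\cdot-t_0)/(C_1\delta^{1/\beta}))$ lies in $\Hc(\beta,L-L')$. Adding it to $\mu_0$ increases $\mu_0(t_0)-g(\mu_0)$ by at least $\delta\,\pi(\{t:|t-t_0|>C_1\delta^{1/\beta}\})\ge c\delta$.
\end{proof}

We now construct the prior. Let $f(x)=\frac16\exp(-(|x|-2)_+)$ and $f_0=f^{\otimes k}$, so that $f_0=6^{-k}$ on $[-2,2]^k$. Let $b_0\ne0$ be a smooth odd function with support in $(-1/2,1/2)$, and put $b=D(b_0^{\otimes k})$. The integral of $b$ over any single coordinate is zero. For each $j\ge j_0$, choose a number of order $j^{-2}2^{jk}$ of disjoint cubes $Q$, with side length $2^{-j}$ and centres $x_Q$, inside the slab $[\frac1{2j+1},\frac1{2j}]\times[0,1]^{k-1}$. We call $j$ the level of these cubes. For signs $\xi=(\xi_Q)$, define
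\[
b_Q(x)=c_0\,j\,2^{-js/2}\,b\big(2^j(x-x_Q)\big),\qquad f_\xi=f_0\Big(1+\sum_Q\xi_Qb_Q\Big),
\]
where $c_0>0$ is so small that all $|b_Q|\le1/2$. With $\|\cdot\|$ denoting the $L^2$-norm,
\begin{equation}\label{norms}
\|b_Q\|^2\asymp j^22^{-j(s+k)},\qquad\sum_{Q\text{ of level }j}\|b_Q\|^2\asymp2^{-js}.
\end{equation}
Let $(\omega_i)$ be i.i.d.\ fair coin tosses. A \emph{block} $\{i,\dots,i+k-1\}$ starts at $i$ if $(\omega_{i-k+1},\dots,\omega_i)=(0,\dots,0,1)$. Blocks cannot overlap. On each block the errors form an independent vector with density $f_\xi$, and all other errors are independent with density $f$. Let $P_\xi$ be the law of this stationary process. For $k=1$ it is an i.i.d.\ sequence.

\begin{lemma}\label{lem:member}
If $B$ is large, then $P_\xi\in\Pc_k(s)$ for all $\xi$, and $P_\xi\in\Pc_1^*(s)$ if $k=1$.
\end{lemma}

\begin{proof}
Let $\eta_i$ consist of $\omega_i$, a vector with density $f_\xi$ and a variable with density $f$. Then $\eps_i$ is a function of $\eta_{i-2k+2},\dots,\eta_i$. It has exponential tails and is centered; for $k=1$ this holds because $b$ is even with integral zero. All proper marginals of $f_\xi$ coincide with those of $f_0$. Therefore $(\eps_1,\dots,\eps_k)$ has the density $\tilde f=f_0(1+2^{-k}\sum_Q\xi_Qb_Q)\le1$, and it suffices to show that $\|Dp_{k,r}\|^2\ge cr^{s-2}$.

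For small $r$, choose $j$ with $2^jr\in(c_1/2,c_1]$, and let $F$ be the sum of $\xi_Qb_Q$ over the cubes of level $j$. Then $F=D\Psi$ for a smooth, compactly supported function $\Psi$ with $\|\Psi\|\le C2^{-j}\|F\|$. If $c_1$ is small, then $\|F*\varphi_r-F\|\le Cr2^j\|F\|\le\|F\|/2$. Within distance $cj^{-2}$ of the support of $F$ we have $\tilde f=6^{-k}(1+2^{-k}F)$, and $\int F=0$. Consequently,
\[
-\int\Psi\,Dp_{k,r}=\int(F*\varphi_r)\tilde f=12^{-k}\int(F*\varphi_r)F+O\big(e^{-c/(j^4r^2)}\big)\ge c\|F\|^2 .
\]
Hence $\|Dp_{k,r}\|^2\ge c4^j\|F\|^2\ge cr^{s-2}$ for $r\le r_0$. For $r\in[r_0,1]$ the bound follows because $\|Dp_{k,r}\|$ is a positive continuous function of $(\xi,r)$ on a compact set.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Define $\delta$ by $n\delta^\gamma=\ell^{-4}$, take $\mu_0$ and $\mu_1$ from Lemma~\ref{lem:bump}, and let the signs $\xi_Q$ be independent and uniform. Reveal to the statistician the coins $\omega_i$ and the signs of all cubes with $n\|b_Q\|^2>1$. The other cubes are called \emph{hidden}. Whether a cube is hidden depends only on its level, and revealed cubes have level $O(\ell)$. Hence a hidden cube has distance at least $c\ell^{-2}\gg\delta$ from every revealed one. Let $\KL$ be the Kullback--Leibler divergence of the resulting mixture under $\mu_0$ from the mixture under $\mu_1$. Expectations below refer to the former, given the coins.

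Subtract $\mu_0$ from the data. Under $\mu_1$, at most $M=Cn\delta^{1/\beta}\le n$ observations are shifted, each by at most $\delta$. The observations outside complete blocks are independent with density $f$ and contribute at most $CM\delta^2$ to $\KL$. Denote the complete blocks by $Y_1,Y_2,\dots$ and their shifts by $v_1,v_2,\dots$, listing the unshifted blocks first. Since the $b_Q$ have disjoint supports, the signs are independent a posteriori. With $a_Q=\artanh b_Q$, the posterior means of a hidden sign given $Y_1,\dots,Y_{i-1}$ under the two hypotheses are
\[
m_Q=\tanh\sum_{l<i}a_Q(Y_l),\qquad m_Q'=\tanh\sum_{l<i}a_Q(Y_l-v_l).
\]
For revealed cubes put $m_Q=m_Q'=\xi_Q$. The two conditional densities of $Y_i$ are $f_0(1+\sum m_Qb_Q)$ and the translate of $f_0(1+\sum m_Q'b_Q)$ by $v_i$. They coincide for unshifted blocks, and both are within constant factors of $f_0$. Put
\[
d_Q=\sup_{|v|_\infty\le\delta}\|b_Q-b_Q(\cdot-v)\|\le C\|b_Q\|\min(1,2^j\delta).
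\]
Every point lies in the support of at most two of the functions $b_Q-b_Q(\cdot-v_i)$. Therefore the $\chi^2$-divergence of the two conditional densities is at most
\begin{equation}\label{chi}
C\delta^2+C\sum_Q\big\{m_Q^2d_Q^2+(m_Q-m_Q')^2\|b_Q\|^2\big\}.
\end{equation}

Let $Q$ be hidden. Given $\xi$, the variables $a_Q(Y_l)$ are independent. Their means and second moments are $O(\|b_Q\|^2)$, since $\int b_Q=0$ and $|a_Q-b_Q|\le b_Q^2$. As $n\|b_Q\|^2\le1$, it follows that $\E m_Q^2\le Cn\|b_Q\|^2$.

Next, put $F_l=a_Q-a_Q(\cdot-v_l)$. Then $\|F_l\|\le Cd_Q$ and $\int F_lf_0=0$, so that
\[
\E[F_l(Y_l)^2\mid\xi]\le Cd_Q^2,\qquad\E[F_l(Y_l)\mid\xi]=6^{-k}\sum_{Q'}\xi_{Q'}\int F_lb_{Q'} .
\]
Only hidden cubes $Q'$ contribute to the last sum. Its second moment is thus at most $\sum_{Q'}\|F_l\id_{Q'}\|^2/n\le Cd_Q^2/n$. Using conditional independence, we obtain
\[
\E(m_Q-m_Q')^2\le\E\Big(\sum_{l<i}F_l(Y_l)\Big)^2\le C\big(M+M^2/n\big)d_Q^2\le Cnd_Q^2 .
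\]
The chain rule, \eqref{chi} and \eqref{norms} now give
\begin{align}
\KL&\le CM\Big\{\delta^2+\sum_Qd_Q^2\min(1,n\|b_Q\|^2)\Big\}\notag\\
&\le Cn\delta^{1/\beta}\Big\{\delta^2+\sum_j2^{-js}\min(1,4^j\delta^2)\min\big(1,nj^22^{-j(s+k)}\big)\Big\}\notag\\
&\le C\ell^3\,n\delta^{2+1/\beta}\max_{\delta\le x\le1}x^{s-2}\min(1,nx^{s+k}).\label{KL}
\end{align}
In the last step we used that there are $O(\ell)$ levels with $2^{-j}\ge\delta$ and that the remaining terms decay geometrically, because $s>0$.

The maximum in \eqref{KL} is at most $\delta^{s-2}$. It is attained at $x=\delta$ or at $x=n^{-1/(s+k)}$, and is therefore also at most $\max\{n\delta^{2s+k-2},n^{(2-s)/(s+k)}\}$. With \eqref{g2}, we arrive at
\[
\KL\le C\ell^3\min\Big[n\delta^{\gamma_1},\ \max\big\{(n\delta^{\gamma_3})^2,(n\delta^{\gamma_2})^{(k+2)/(s+k)}\big\}\Big].
\]
Either $\gamma=\gamma_1$ or $\gamma=\min(\gamma_2,\gamma_3)$, and in both cases $\KL\le C/\ell$. By Pinsker's inequality, for every test the sum of the error probabilities at $\mu_0$ and $\mu_1$ has prior mean at least $1-o(1)$. Together with Lemmas \ref{lem:bump} and \ref{lem:member}, this proves the minimax lower bound in (1). The prior does not depend on $n$, and the sum is bounded by two. By Fatou's lemma, its limit superior is at least one for some fixed $\xi$, which is the last assertion of (1).

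For (2), define $\delta$ by $n\delta^{\gamma_1}=\ell^{-4}$, fix any $\xi$ and reveal all signs. Then \eqref{chi} gives $\KL\le CM(\delta^2+\sum_Qd_Q^2)\le C\ell\,n\delta^{\gamma_1}\to0$.
\end{proof}

\subsection{Proofs for Section \ref{sec5}}

\begin{proof}[Proof of Theorem \ref{thm:each}]
(1) Choose $r\in2^\Z\cap(r_n/2,r_n]$, a value $\delta=\delta_j\in(r/(2\ell^4),r/\ell^4]$ and $S=[-\ell^2,\ell^2]$. As in the treatment of rule (I) above, the information outside $S$ is negligible. By monotonicity, $I_1(r,S)\ge I_1(r_n)/2$. Since $3\le2+1/\beta\le4$,
\[
n\delta^{2+1/\beta}I_1(r,S)\ge c\ell^{-16}M_n,\qquad nr^3I_1(r,S)\ge cM_n .
\]
Hence $\delta$ is resolvable, and $11\delta_n(P_n)\le r_n$. The assertion follows from Corollary~\ref{cor:test}.

(2) Apply Lemma~\ref{lem:bump} with $\delta=r_n/c$. This is possible because $I_1(r_n)$ is bounded away from zero, so that $M_n\to0$ implies $r_n\to0$. The perturbed errors are i.i.d.\ with density $p=p_{1,r_n}$, and $\int(\sqrt{p(\cdot-v)}-\sqrt p)^2\le v^2I_1(r_n)/4$. As $nr_n^{1/\beta}\ge1$, at most $Cnr_n^{1/\beta}$ observations are shifted. The squared Hellinger distance between the two joint laws is therefore at most $CM_n\to0$.
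\end{proof}

\end{document}
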